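\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of ergodicity for the SAGA-LD algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'asonyi recently showed that the SAGA-LD sampler converges in total variation and obeys a law of
large numbers. We give a short proof of his theorem that quotes no ergodic theorem. It rests on a
one-step moment inequality and on Doeblin's argument, applied to the laws whose first moment
is below a fixed bound. The same proof yields an exponential rate of convergence, a mean square
error of order $1/n$ for the ergodic averages, and their almost sure convergence.
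\end{abstract}

\noindent\textbf{Keywords.} Langevin sampling, SAGA algorithm, Doeblin's argument,
geometric ergodicity, law of large numbers

\section{Introduction}\label{intro}

A density on $\mathbb{R}^{d}$ proportional to $\exp(-U)$ can be sampled approximately by
discretizing the Langevin equation
$$
dL_{t}=-F(L_{t})\,dt+\sqrt{2}\,dB_{t},\qquad F=\nabla U,
$$
driven by a Brownian motion $B$. When $F=\frac{1}{N}\sum_{i=1}^{N}F_{i}$ with $N$ large, stochastic
gradient Langevin dynamics \cite{teh} saves work by evaluating one random summand per step. The
SAGA-LD algorithm of \cite{dubey}, modelled on the optimization method of \cite{saga}, reduces the
resulting variance by keeping a table of the last computed value of each $F_{i}$. Its sampling error
was studied in \cite{chatterji,difan}.

R\'asonyi \cite{rasonyi} proved that, for a fixed small step size, the iterate and the table converge
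jointly in total variation and satisfy a law of large numbers in $L^{1}$. His proof, the only one we
know of, bounds moments by an induction over the history of the table. It then represents the chain
by random maps, builds a coupling for each tolerance $\varepsilon$, deduces strong mixing, and quotes a
law of large numbers for mixing sequences. That route was chosen because the usual drift and
minorization conditions were believed to fail.

Both conditions in fact hold. The drift condition appears once the table is given a weight of order
$\eta^{2}$, where $\eta$ is the step size, and the minorization holds after $N+1$ steps. One could then
finish by quoting Harris' theorem and the ergodic theorem for Harris chains, see \cite{mt,hm,cm}.
We need neither. On the laws with first moment at most $R$, the minorization is a \emph{global}
Doeblin condition, and removing a small enough common part does not lead out of this set of laws.
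This gives one identity, \eqref{key} below, from which both assertions of the theorem follow.

Section \ref{2} states the result and, in Remark \ref{credit}, the origins of the ideas used.
Section \ref{proofs} gives the complete proof. Section \ref{as} adds almost sure convergence.

\section{Definitions and results}\label{2}

Let $F_{1},\ldots,F_{N}:\mathbb{R}^{d}\to\mathbb{R}^{d}$ and $F:=\frac{1}{N}\sum_{i=1}^{N}F_{i}$; these
need not be gradients. Let $X_{0}$, $(\xi_{n})_{n\geq 1}$, $(S_{n})_{n\geq 0}$ be mutually independent
random variables, with $X_{0}\in\mathbb{R}^{d}$, each $\xi_{n}$ standard Gaussian in $\mathbb{R}^{d}$
and each $S_{n}$ uniform on $\{1,\ldots,N\}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for
the Euclidean norm and scalar product in any dimension.

SAGA-LD with step size $\eta>0$ starts from $X_{0}$ and the table $G_{0}^{i}:=F_{i}(X_{0})$, and iterates
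\begin{align}
X_{n+1}&=X_{n}-\eta\Big(F_{S_{n}}(X_{n})-G_{n}^{S_{n}}+\frac{1}{N}\sum_{i=1}^{N}G_{n}^{i}\Big)
+\sqrt{2\eta}\,\xi_{n+1},\label{state}\\
G_{n+1}^{i}&=1_{\{S_{n}\neq i\}}G_{n}^{i}+1_{\{S_{n}=i\}}F_{i}(X_{n}),\qquad i=1,\ldots,N.\label{table}
\end{align}
Put $Z_{n}:=(X_{n},G_{n})\in\mathbb{R}^{(N+1)d}$. The hypotheses are those of \cite{rasonyi}.

\begin{assumption}\label{init}
$E[|X_{0}|^{2}]<\infty$.
\end{assumption}

\begin{assumption}\label{dissip}
For some $c_{1},c_{2}>0$ and all $x$, one has $\langle F(x),x\rangle\geq c_{2}|x|^{2}-c_{1}$.
\end{assumption}

\begin{assumption}\label{lip}
For some $M>0$ and all $i,x,y$, one has $|F_{i}(x)-F_{i}(y)|\leq M|x-y|$.
\end{assumption}

We write $\mu(\phi):=\int\phi\,d\mu$ and $d_{TV}(\mu,\mu'):=\sup_{A}|\mu(A)-\mu'(A)|$, with $A$ ranging
over the Borel sets. This is a complete metric on probabilities, and it agrees with the definition by
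couplings used in \cite{rasonyi}.

\begin{theorem}\label{main}
Under Assumptions \ref{init}, \ref{dissip} and \ref{lip}, let $0<\eta\leq\eta_{0}:=c_{2}/(8M^{2})$.
Then there are a probability $\mu_{*}=\mu_{*}(\eta)$ on $\mathbb{R}^{(N+1)d}$, not depending on
$X_{0}$, and a number $\beta\in(0,1)$ such that
\begin{equation}\label{tv}
d_{TV}(\mathrm{Law}(Z_{n}),\mu_{*})\leq(1-\beta)^{\lfloor n/(N+1)\rfloor},\qquad n\geq 0.
\end{equation}
If $\phi:\mathbb{R}^{(N+1)d}\to\mathbb{R}$ is measurable and $|\phi(z)|\leq C(1+|z|)$ for some $C>0$,
then there is $C'<\infty$ with
\begin{equation}\label{lln}
E\left[\left|\frac{\phi(Z_{1})+\ldots+\phi(Z_{n})}{n}-\mu_{*}(\phi)\right|^{2}\right]\leq\frac{C'}{n},
\qquad n\geq 1.
\end{equation}
In particular, the averages tend to $\mu_{*}(\phi)$ in $L^{1}$ and in probability.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains Theorem 2.4 of \cite{rasonyi}, with the same $\eta_{0}$ as in the proof given
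there. The rate recorded in Remark 3.10 of \cite{rasonyi} is $O(1/\ln n)$. Remark 2.6 of that paper asks
about the true rate and about almost sure convergence. By \eqref{tv} the rate is at least exponential, and
Proposition \ref{strong} settles the second question. Our $\beta$ depends on the model, on $\eta$ and on the
law of $X_{0}$. It may be very small, and we do not try to optimize it.
\end{remark}

\begin{remark}\label{credit}
Lyapunov functions that add a term for the table to the squared norm of the iterate are standard for
SAGA in convex optimization \cite{saga,hofmann}. Lemma \ref{drift} adapts them to the dissipative case.
Refreshing the table entries in order during $N+1$ steps, as in Lemma \ref{minor}, is the idea of
Claim 3.8 in \cite{rasonyi}.

Proposition \ref{heart} is a form of Harris' theorem, and we claim no novelty for that principle. For
other short proofs see \cite{hm,cm}; Lemma 3.1 of \cite{cm} uses Markov's inequality as we do.
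Subtracting a common part goes back to Doeblin. Subtracting so little that the normalized remainder
stays in a fixed class is a device from coupling arguments for hyperbolic dynamical systems, see e.g.\
\cite{kkm}, or Theorem 6.1 of \cite{dff} for an identity of the same shape as \eqref{key}. Here it
replaces the tuned norm and the case distinction of \cite{hm}.
\end{remark}

\section{Doeblin's argument}\label{proofs}

The hypotheses of Theorem \ref{main} are assumed from now on. The recursion
\eqref{state}--\eqref{table} can be started from any point $z=(x,g)\in\mathbb{R}^{d}\times\mathbb{R}^{Nd}$,
in which case we write $P_{z}$ and $E_{z}$. It defines a Markov chain, whose kernel we call $Q$. Thus
$\mu Q^{n}$ is the law at time $n$ for the initial law $\mu$, and $Q^{n}\phi(z)=E_{z}[\phi(Z_{n})]$.

\subsection{Moment estimates}

We use the following norm, which is equivalent to the Euclidean one:
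$$
\|z\|^{2}:=|x|^{2}+3\eta^{2}|g|^{2},\qquad\mbox{where }|g|^{2}=\sum_{i=1}^{N}|g^{i}|^{2}.
$$

\begin{lemma}\label{drift}
There are $\gamma\in(0,1)$ and $b>0$ such that $E_{z}[\|Z_{1}\|^{2}]\leq\gamma^{2}\|z\|^{2}+b^{2}$ for all $z$.
\end{lemma}
\begin{proof}
With $\hat{M}:=\max_{i}|F_{i}(0)|$, Assumption \ref{lip} gives
$$
q:=E[|F_{S_{0}}(x)|^{2}]\leq 2M^{2}|x|^{2}+2\hat{M}^{2}.
$$
We have $X_{1}=x-\eta Y+\sqrt{2\eta}\,\xi_{1}$, where $Y:=F_{S_{0}}(x)-(g^{S_{0}}-E[g^{S_{0}}])$ has mean
$F(x)$ and is independent of $\xi_{1}$. A variance is at most the second moment, so
$E[|Y|^{2}]\leq 2q+2|g|^{2}/N$. By Assumption \ref{dissip} and \eqref{table},
\begin{align*}
E_{z}[|X_{1}|^{2}]&=|x|^{2}-2\eta\langle F(x),x\rangle+\eta^{2}E[|Y|^{2}]+2\eta d\\
&\leq(1-2c_{2}\eta)|x|^{2}+2\eta^{2}q+\tfrac{2}{N}\eta^{2}|g|^{2}+2\eta(c_{1}+d),\\
E_{z}[|G_{1}|^{2}]&=\big(1-\tfrac{1}{N}\big)|g|^{2}+q.
\end{align*}
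Add $3\eta^{2}$ times the last line to the preceding one and insert the bound on $q$. With
$b^{2}:=2\eta(c_{1}+d)+10\eta^{2}\hat{M}^{2}$, this gives
$$
E_{z}[\|Z_{1}\|^{2}]\leq(1-2c_{2}\eta+10M^{2}\eta^{2})|x|^{2}
+\big(1-\tfrac{1}{3N}\big)\,3\eta^{2}|g|^{2}+b^{2}.
$$
Since $10M^{2}\eta\leq\frac{5}{4}c_{2}$, we may take
$\gamma^{2}:=\max\{1-\frac{3}{4}c_{2}\eta,\,1-\frac{1}{3N}\}$.
\end{proof}

Assumptions \ref{init} and \ref{lip} imply $E[\|Z_{0}\|^{2}]<\infty$. Iterating the lemma, we get
\begin{equation}\label{second}
\sup_{n\geq 0}E[\|Z_{n}\|^{2}]\leq E[\|Z_{0}\|^{2}]+\frac{b^{2}}{1-\gamma^{2}}<\infty.
\end{equation}
By Jensen's inequality the lemma also gives $E_{z}[\|Z_{1}\|]\leq\gamma\|z\|+b$. Hence the first moment
$w(\mu):=\int\|z\|\,\mu(dz)$ of a probability $\mu$ satisfies
\begin{equation}\label{first}
w(\mu Q)\leq\gamma w(\mu)+b.
\end{equation}

\subsection{Removing a common part}

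Set $m:=N+1$.

\begin{lemma}\label{minor}
For each $r>0$ there are $\alpha>0$ and a probability $\nu$ such that $Q^{m}(z,\cdot)\geq\alpha\nu$
whenever $\|z\|\leq r$.
\end{lemma}
\begin{proof}
The event $\Gamma:=\{S_{0}=1,\ S_{i}=i\mbox{ for }1\leq i\leq N\}$ has probability $N^{-m}$ and is
independent of the $\xi_{n}$. On $\Gamma$ the whole table is overwritten:
$$
Z_{m}=(X_{m},F_{1}(X_{1}),\ldots,F_{N}(X_{N}))=:\Psi(X_{1},\ldots,X_{m}),
$$
and the map $\Psi$ does not involve $z$. On $\Gamma$ we also have
$X_{j+1}=h_{j}(z,X_{1},\ldots,X_{j})+\sqrt{2\eta}\,\xi_{j+1}$ for $0\leq j\leq N$, where the functions
$h_{j}$ are continuous because the $F_{i}$ are. So, given $\Gamma$, the vector $(X_{1},\ldots,X_{m})$ has the density
$$
p(z,y)=\prod_{j=0}^{N}(4\pi\eta)^{-d/2}
\exp\left(-\frac{|y_{j+1}-h_{j}(z,y_{1},\ldots,y_{j})|^{2}}{4\eta}\right),\qquad y\in\mathbb{R}^{md}.
$$
This is positive and continuous in $(z,y)$, so it has a minimum $p_{0}>0$ on the compact set
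$\{\|z\|\leq r\}\times[0,1]^{md}$. Let $\nu$ be the image under $\Psi$ of the uniform law on $[0,1]^{md}$.
For $\|z\|\leq r$ and every Borel set $A$,
\[
Q^{m}(z,A)\geq P_{z}(\Gamma\cap\{Z_{m}\in A\})=N^{-m}\int_{\Psi^{-1}(A)}p(z,y)\,dy\geq N^{-m}p_{0}\,\nu(A).\qedhere
\]
\end{proof}

Fix $R\geq\max\{1,E[\|Z_{0}\|]\}$ so large that $R':=\gamma R+b<R$, and let
$$
\mathcal{M}:=\{\mu\mbox{ a probability on }\mathbb{R}^{(N+1)d}:\ w(\mu)\leq R\}.
$$
By \eqref{first}, $w(\mu Q^{n})\leq R'$ for all $\mu\in\mathcal{M}$ and $n\geq 1$. In particular, $Q$ maps
$\mathcal{M}$ into itself.

\begin{proposition}\label{heart}
There is $\beta\in(0,1)$ such that, for all $\mu,\mu'\in\mathcal{M}$ and $n\geq 0$,
\begin{equation}\label{key}
(\mu-\mu')Q^{n}=\rho_{n}(\lambda-\lambda')\quad\mbox{for some }\lambda,\lambda'\in\mathcal{M},
\qquad\mbox{where }\rho_{n}:=(1-\beta)^{\lfloor n/m\rfloor}.
\end{equation}
\end{proposition}
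\begin{proof}
Take $\alpha,\nu$ from Lemma \ref{minor} with $r=2R$, and put $\beta:=\min\{\alpha/2,\,1-R'/R\}$. By Markov's
inequality, each $\mu\in\mathcal{M}$ gives mass at least $1/2$ to $\{\|z\|\leq 2R\}$, so
$\mu Q^{m}\geq\beta\nu$. Therefore
$$
T\mu:=\frac{\mu Q^{m}-\beta\nu}{1-\beta}
$$
is a probability, and $w(T\mu)\leq R'/(1-\beta)\leq R$. Thus $T$ maps $\mathcal{M}$ into itself, and
$(\mu-\mu')Q^{m}=(1-\beta)(T\mu-T\mu')$. Write $n=km+l$ with $0\leq l<m$. Using the last identity $k$ times
gives \eqref{key} with $\lambda:=(T^{k}\mu)Q^{l}$ and $\lambda':=(T^{k}\mu')Q^{l}$.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
The laws $\mu_{n}:=\mathrm{Law}(Z_{n})$ lie in $\mathcal{M}$. Applying \eqref{key} to $\mu_{0}$ and $\mu_{k}$
gives $d_{TV}(\mu_{n},\mu_{n+k})\leq\rho_{n}$ for all $n,k$. Hence $\mu_{n}$ converges in total variation to a
probability $\mu_{*}$, and \eqref{tv} holds. Letting $n\to\infty$ in $\mu_{n+1}=\mu_{n}Q$ gives
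$\mu_{*}=\mu_{*}Q$. Letting $n\to\infty$ and then $L\to\infty$ in $\int\min\{\|z\|,L\}\,\mu_{n}(dz)\leq R$ gives
$\mu_{*}\in\mathcal{M}$. Any two admissible initial laws lie in $\mathcal{M}$ when $R$ is large, so by \eqref{key}
they have the same limit.

We turn to \eqref{lln}. Since $\mu_{*}\in\mathcal{M}$, the function $\phi$ is $\mu_{*}$-integrable. After
subtracting a constant, we have $\mu_{*}(\phi)=0$ and $|\phi(z)|\leq C_{1}(1+\|z\|)$ for some $C_{1}$. Given $z$, let
$t:=1/(1+\|z\|)$. The probabilities
$$
t\delta_{z}+(1-t)\delta_{0}\qquad\mbox{and}\qquad t\mu_{*}+(1-t)\delta_{0}
$$
lie in $\mathcal{M}$ and differ by $t(\delta_{z}-\mu_{*})$. Apply \eqref{key} to them and integrate $\phi$. As
$\mu_{*}Q^{n}=\mu_{*}$, we get $t\,Q^{n}\phi(z)=\rho_{n}(\lambda(\phi)-\lambda'(\phi))$, and so
$$
|Q^{n}\phi(z)|\leq 2C_{1}(1+R)\,\rho_{n}\,(1+\|z\|).
$$
By the Markov property and \eqref{second}, there is $C_{2}$ such that, for all $j,k\geq 0$,
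\begin{align*}
|E[\phi(Z_{j})\phi(Z_{j+k})]|&=|E[\phi(Z_{j})\,Q^{k}\phi(Z_{j})]|\\
&\leq 2C_{1}^{2}(1+R)\,\rho_{k}\,E[(1+\|Z_{j}\|)^{2}]\leq C_{2}\rho_{k}.
\end{align*}
Expanding the square, we conclude that
\[
E\left[\Big|\frac{1}{n}\sum_{j=1}^{n}\phi(Z_{j})\Big|^{2}\right]
\leq\frac{2C_{2}}{n}\sum_{k=0}^{\infty}\rho_{k}=\frac{2C_{2}m}{\beta n}.\qedhere
\]
\end{proof}

\section{On almost sure convergence}\label{as}

This section is not needed for Theorem \ref{main}. It applies the classical argument along the squares, usually
attributed to Rajchman.

\begin{proposition}\label{strong}
In the setting of Theorem \ref{main}, the averages $A_{n}:=\frac{1}{n}\sum_{j=1}^{n}\phi(Z_{j})$ tend to
$\mu_{*}(\phi)$ almost surely.
\end{proposition}
\begin{proof}
Treating the positive and negative parts separately, we may suppose $\phi\geq 0$. By \eqref{lln},
$\sum_{k\geq 1}|A_{k^{2}}-\mu_{*}(\phi)|^{2}$ has finite expectation, so $A_{k^{2}}\to\mu_{*}(\phi)$ almost surely.
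It remains to note that, for $k^{2}\leq n\leq(k+1)^{2}$,
\[
\frac{k^{2}}{(k+1)^{2}}A_{k^{2}}\leq A_{n}\leq\frac{(k+1)^{2}}{k^{2}}A_{(k+1)^{2}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{cm} \textsc{Ca\~nizo, J. A.} and \textsc{Mischler, S.} (2021).
Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups.
arXiv:2110.09650.

\bibitem{chatterji} \textsc{Chatterji, N. S., Flammarion, N., Ma, Y.-A., Bartlett, P. L.} and
\textsc{Jordan, M. I.} (2018). On the theory of variance reduction for stochastic gradient Monte Carlo.
\emph{International Conference on Machine Learning}, PMLR, 764--773.

\bibitem{saga} \textsc{Defazio, A., Bach, F.} and \textsc{Lacoste-Julien, S.} (2014).
SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
\emph{Advances in Neural Information Processing Systems}, 27.

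\bibitem{dff} \textsc{De Simoi, J., Fernando, K.} and \textsc{Fleming-V\'azquez, N.} (2025).
Statistical properties of mostly expanding fast-slow partially hyperbolic systems. arXiv:2511.13919.

\bibitem{dubey} \textsc{Dubey, A., Reddi, S. J., Williamson, S. A., P\'oczos, B., Smola, A. J.} and
\textsc{Xing, E. P.} (2016). Variance reduction in stochastic gradient Langevin dynamics.
\emph{Advances in Neural Information Processing Systems}, 29.

\bibitem{hm} \textsc{Hairer, M.} and \textsc{Mattingly, J. C.} (2008).
Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

\bibitem{hofmann} \textsc{Hofmann, T., Lucchi, A., Lacoste-Julien, S.} and \textsc{McWilliams, B.} (2015).
Variance reduced stochastic gradient descent with neighbors. arXiv:1506.03662.

\bibitem{kkm} \textsc{Korepanov, A., Kosloff, Z.} and \textsc{Melbourne, I.} (2016).
Explicit coupling argument for nonuniformly hyperbolic transformations. arXiv:1602.03795.

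\bibitem{mt} \textsc{Meyn, S. P.} and \textsc{Tweedie, R. L.} (1993).
\emph{Markov Chains and Stochastic Stability}. Springer-Verlag.

\bibitem{rasonyi} \textsc{R\'asonyi, M.} (2026). On ergodicity of the SAGA-LD algorithm. arXiv:2604.12815.

\bibitem{teh} \textsc{Welling, M.} and \textsc{Teh, Y. W.} (2011).
Bayesian learning via stochastic gradient Langevin dynamics.
\emph{International Conference on Machine Learning}, 681--688.

\bibitem{difan} \textsc{Zou, D., Xu, P.} and \textsc{Gu, Q.} (2019).
Sampling from non-log-concave distributions via variance-reduced gradient Langevin dynamics.
\emph{International Conference on Artificial Intelligence and Statistics}, PMLR 89, 2936--2945.

\end{thebibliography}

\end{document}
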